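\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm d}
\newcommand{\pd}{\partial}
\newcommand{\ee}{\mathrm e}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbf P}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\WW}{\mathbb W}
\newcommand{\Sob}{\mathsf H}
\newcommand{\JJ}{\mathsf J}
\newcommand{\TT}{\mathsf T}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\textbf{Small dispersion asymptotics for an SPDE in two space dimensions with unknown boundary data using rough sensor tracks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

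\begin{abstract}
A linear parabolic stochastic partial differential equation on the unit square is driven by a $Q$-Wiener process with known eigenvalues, damping parameter $\alpha$ and known small dispersion $\epsilon$. Its initial value and boundary data are smooth but unknown. The solution is read $N$ times by finitely many interior point sensors that never meet. Each track either has finite energy or is as rough as a fractional Brownian path of index $H\in[1/2,1)$.

We find the efficient information for the diffusive, advective and reaction parameters in closed form. A rough sensor contributes the spatial derivatives of order less than $\alpha-2H$ of the equation along its track. A sensor of finite energy contributes nothing. If some sensor contributes and an identifiability condition holds, an explicit estimator attains this information as soon as $N\ge\epsilon^{-\rho}$ for some $\rho>0$. The matching local minimax bound is proved for $N\epsilon^2\to0$, apart from the borderline cases in which $H>1/2$ and $\alpha-2H$ is a nonnegative integer. In particular, under the identifiability condition and for $N$ a power of $1/\epsilon$, one Brownian sensor estimates the reaction parameter at rate $\epsilon$ if and only if $\alpha>1$, while no finite set of fixed interior sensors does so for any $\alpha$.

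\begin{center}
\textbf{Keywords and phrases}
\end{center}
Damping parameter, moving sensors, reaction parameter, semiparametric efficiency, small noise, stochastic partial differential equations, unknown boundary data.
\end{abstract}

\section{Introduction}\label{sec1}

Linear parabolic stochastic partial differential equations (SPDEs) describe quantities that diffuse, drift and decay under random forcing. Sea surface temperature anomalies are a standard example \cite{PO}. In such applications the region under study is cut out of a larger one, so the values on its boundary are not known. The data often come from a few instruments, some moored and some drifting. When the noise is small, the unknown boundary data influence the readings far more than the noise does. It is then unclear whether the coefficients can still be estimated with an error as small as the noise.

We examine this question for the equation
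\begin{equation}\label{spde}
\dd X_t=\bigl(\theta_2\Delta+\theta_1\pd_y+\eta_1\pd_z+\theta_0\bigr)X_t\,\dd t+\epsilon\,\dd W^Q_t
\quad\text{on }[0,1]\times D,\qquad D=(0,1)^2,
\end{equation}
where $\Delta=\pd_y^2+\pd_z^2$. The parameter $\theta=(\theta_0,\theta_1,\eta_1,\theta_2)^\TT$ is unknown, and so are the deterministic initial value and the deterministic, time-dependent Dirichlet data. The dispersion $\epsilon\in(0,1)$ is known and tends to zero. The spatial regularity of $W^Q$ is governed by a damping parameter $\alpha>0$, and $Q$ has finite trace exactly when $\alpha>1$.

For estimation of SPDEs from grid data, we refer to Bibinger and Trabs \cite{BT} and Hildebrandt and Trabs \cite{HT}. The reaction parameter $\theta_0$ is the hardest coefficient to estimate on a fixed time interval; see the information bounds of Altmeyer et al.\,\cite{ATW} and Pasemann and Rei\ss{} \cite{PR}. It becomes accessible under small diffusivity \cite{GR} or small noise \cite{IK,KU}. The local measurements of \cite{AR,ATW} lead to estimators that do not use the boundary condition, but they require spatial averages of the solution observed continuously in time. Moving sensors have been studied in control theory and experimental design with prescribed boundary conditions \cite{CZ,Kh,Uc}. Even in that setting, the planar heat equation is not observable from finitely many fixed points \cite[Proposition 3.2]{GLMO}.

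The closest work is that of Tonaki, Kaino and Uchida \cite{TKUa,TKUb,TKUc}, who treat \eqref{spde} with zero boundary data. In \cite{TKUb}, they take $\alpha\in(0,3)$ and estimate $\theta_1,\eta_1,\theta_2$ from increments whose spatial step is proportional to the square root of the time step. They then estimate $\theta_0$ at rate $\epsilon$ from an approximate Fourier coefficient of the solution. This second step relies on the boundary condition, and its assumptions call for a grid with many more than $\epsilon^{-2}$ sites. The method is extended to unknown $\alpha$ in \cite{TKUc}.

The increments recorded by one sensor on a Brownian track have the same ratio of scales as those of \cite{TKUb}. Formally, the quadratic covariation of the readings with the position reveals $\nabla X$ along the track, and a second covariation reveals $\Delta X$. Every term of \eqref{spde} could then be evaluated along the track, whatever happens at the boundary. Our aim is to decide when this idea works and whether anything better is possible. For smooth unknown data and finitely many non-colliding interior sensors, we obtain the following results.
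\begin{itemize}
\item Along a track of roughness $H\in[1/2,1)$, the equation can be recovered together with its spatial derivatives of order less than $\alpha-2H$. If $\alpha>2H$ and an identifiability condition holds, this gives an asymptotically normal estimator of all four coefficients at rate $\epsilon$. The only balance condition is $N\ge\epsilon^{-\rho}$ for some $\rho>0$, where $N$ is the number of readings per sensor.
\item If $N\epsilon^2\to0$ and $\alpha$ is not a borderline value, the data contain no further information. The estimator is then efficient, and adding sensors of finite energy, such as fixed ones, does not improve the bound.
\item Suppose that $\epsilon^2\log N\to0$. The rate $\epsilon$ is unattainable for $\theta_0$ if $\alpha\le1$, if $\alpha<2H$ for every rough track, or if there is no rough track.
\end{itemize}

Several ideas are borrowed. Our notion of roughness is a two-sided form of the H\"older roughness of Hairer and Pillai \cite{HP}. The first step of Proposition \ref{prop1} adapts their deterministic version of Norris' lemma \cite{No} to a parabolic Sobolev space. Bounding an interpolation error through functions that vanish on the design is standard \cite{We}, and smoothing the data before regressing on the equation is familiar for ordinary differential equations \cite{GK}. The lower bound starts from the duality proof of Runge's theorem due to Lax and Malgrange \cite{La,Ma}; see Jones \cite{Jo} for the heat equation. Cameron--Martin spaces were used for SPDE lower bounds in \cite{ATW}.

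The estimator and the lower bound are stated in Section \ref{sec2}. Section \ref{sec3} works out examples, and Section \ref{sec4} contains the proofs.

\section{Main results}\label{sec2}
\subsection{Setting and notation}
\begin{enumerate}
\item
\textit{Operators.} We write $x=(y,z)$, and $\pd^\beta$ denotes the spatial derivative with multi-index $\beta$. Put
\[
Ff=(f,\pd_yf,\pd_zf,\Delta f),\qquad A_\theta f=-(Ff)\theta,\qquad L_\theta=\pd_t+A_\theta .
\]

\item
\textit{Eigenpairs.} Let $\kappa=\theta_1/\theta_2$ and $\eta=\eta_1/\theta_2$. For $l=(l_1,l_2)\in\mathbb N^2$, the Dirichlet eigenpairs of $A_\theta$ are
\[
e_l(x)=2\sin(\pi l_1y)\sin(\pi l_2z)\ee^{-(\kappa y+\eta z)/2},\qquad
\lambda_l=\theta_2\Bigl(\pi^2|l|^2+\frac{\kappa^2+\eta^2}{4}\Bigr)-\theta_0 .
\]
The parameter space $\Theta\subset\RR^3\times(0,\infty)$ is compact and convex, and $\lambda_{1,1}>0$ on $\Theta$.

\item
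\textit{Noise.} As in \cite{TKUb}, let
\[
W_t^Q=\sum_l\mu_l^{-\alpha/2}e_lw_l(t),\qquad \mu_l=\pi^2|l|^2+\mu_0,
\]
with independent standard Brownian motions $w_l$. The constants $\alpha>0$ and $\mu_0>-2\pi^2$ are known.

\item
\textit{Model.} By linearity, the solution of \eqref{spde} is
\[
X_t=u(t)+\epsilon Z_t,\qquad
Z_t=\sum_l\mu_l^{-\alpha/2}e_l\int_0^t\ee^{-\lambda_l(t-t')}\dd w_l(t'),
\]
where $u$ solves the noiseless equation with the same initial and boundary data. The unknown pair $(\theta,u)$ ranges over
\[
\mathcal M=\{(\theta,u)\in\Theta\times C^\infty([0,1]\times\overline D):L_\theta u=0\},
\]
which carries the product topology. We fix $(\theta^*,u^*)\in\mathcal M$ with $\theta^*\in\mathrm{Int}\,\Theta$.

\item
\textit{Tracks.} A continuous path $\gamma:[0,1]\to\RR^2$ has \emph{finite energy} if it is absolutely continuous and $\dot\gamma\in L^2$. It is \emph{$H$-rough} if for every $\iota>0$ there is $C_\iota$ such that
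\begin{equation}\label{rough}
C_\iota^{-1}|I|^{H+\iota}\le\osc_I(v\cdot\gamma)\le C_\iota|I|^{H-\iota}
\end{equation}
for all intervals $I\subset[0,1]$ and all unit vectors $v$. Here $\osc_I=\sup_I-\inf_I$. Planar fractional Brownian paths of index $H$ are almost surely $H$-rough (Lemma \ref{lem3}).

\item
\textit{Observations.} The number $m$ of sensors is fixed. Their tracks $\gamma^1,\dots,\gamma^m:[0,1]\to D$ are deterministic. Random tracks independent of $W^Q$ are covered by conditioning on them. We observe the positions and the readings
\[
\gamma^j_{t_i},\quad X_{t_i}(\gamma^j_{t_i}),\qquad t_i=i/N,\quad i=1,\dots,N,\quad j=1,\dots,m .
\]
The points $(t_i,\gamma^j_{t_i})$ are called design points. All limits are taken as $\epsilon\to0$ with $N=N(\epsilon)$.
\end{enumerate}

We use the following conditions.
\begin{description}
\item[{[A1]}] The points $\gamma^1_t,\dots,\gamma^m_t$ are distinct for every $t$. Each $\gamma^j$ has finite energy or is $H_j$-rough for some $H_j\in[1/2,1)$.
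\item[{[A2]}] The four components of $Fu^*$ are linearly independent functions on $[0,1]\times D$.
\end{description}
If [A2] fails, then $u^*$ solves the noiseless equation for a whole segment of parameters.

Define the index set
\[
\mathcal J=\{(j,\beta):\gamma^j\text{ is rough and }|\beta|<\alpha-2H_j\}.
\]
For a function $f$ of $x$, let $\JJ_tf$ be the column vector $(\pd^\beta f(\gamma^j_t))_{(j,\beta)\in\mathcal J}$. When $\mathcal J\ne\emptyset$, set
\begin{align}
C(t;\theta)&=\sum_l\mu_l^{-\alpha}(\JJ_te_l)(\JJ_te_l)^\TT,\nonumber\\
\mathcal I(\theta,u)&=\int_0^1\bigl(\JJ_tFu(t)\bigr)^\TT C(t;\theta)^{-1}\bigl(\JJ_tFu(t)\bigr)\dd t.\label{info}
\end{align}
The series converges uniformly because $|\beta|<\alpha-1$. Its sum is continuous in $t$ and Lipschitz in $\theta$. It is positive definite: if $w^\TT\JJ_te_l=0$ for all $l$, then $w^\TT\JJ_tf=0$ for all $f\in C_c^\infty(D)$, and hence $w=0$.

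\subsection{Estimation of the diffusive, advective and reaction parameters}

We first interpolate the readings. For an integer $s\ge\alpha+2$, let $K$ be the stationary covariance kernel on $\RR\times\RR^2$ with spectral density
\begin{equation}\label{spec}
\frac1{(1+\tau^2+|\xi|^2)^{s}}+\frac{\epsilon^2}{(1+|\xi|^2)^{\alpha}\bigl(\tau^2+(1+|\xi|^2)^2\bigr)},\qquad(\tau,\xi)\in\RR\times\RR^2 .
\end{equation}
Let $\widehat X$ be the unique linear combination of translates of $K$, centered at the design points, that takes the observed values there. It does not involve $\theta$.

We next integrate the terms of the equation along the tracks. Put $\bar t=\lceil Nt\rceil/N$, $n=\lceil\log(1/\epsilon)\rceil$ and $I_b=((b-1)/n,b/n]$ for $b=1,\dots,n$. Define
\[
S_b(f)=\int_{I_b}\JJ_{\bar t}\,\pd_tf(t)\,\dd t,\qquad
R_b(f)=\int_{I_b}\JJ_{\bar t}\,Ff(t)\,\dd t,\qquad
\Sigma_b(\theta)=\int_{I_b}C(\bar t;\theta)\,\dd t .
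\]
These quantities use the tracks only at the sampling times. With $\widehat S_b=S_b(\widehat X)$ and $\widehat R_b=R_b(\widehat X)$, our estimators are
\begin{align*}
\widetilde\theta&=\argmin_{\theta\in\Theta}\sum_{b=1}^n|\widehat S_b-\widehat R_b\theta|^2,\\
\widehat\theta&=\argmin_{\theta\in\Theta}\sum_{b=1}^n(\widehat S_b-\widehat R_b\theta)^\TT\Sigma_b(\widetilde\theta)^{-1}(\widehat S_b-\widehat R_b\theta),\qquad
\widehat{\mathcal I}=\sum_{b=1}^n\widehat R_b^\TT\Sigma_b(\widetilde\theta)^{-1}\widehat R_b .
\end{align*}
For $\rho>0$, the balance condition is
\begin{description}
\item[{[B1]$_\rho$}] $N\ge\epsilon^{-\rho}$.
\end{description}

\begin{thm}\label{th1}
Assume [A1], [A2], $\mathcal J\neq\emptyset$ and [B1]$_\rho$ for some $\rho>0$. Let $s\ge s_0$, where $s_0$ depends only on $\alpha$, $\rho$ and the $H_j$. Then $(\theta^*,u^*)$ has a neighborhood in $\mathcal M$ on which $\mathcal I$ is positive definite and, uniformly on this neighborhood, under $\PP_{\theta,u}$,
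\[
\epsilon^{-1}(\widehat\theta-\theta)\stackrel{d}{\to}\mathcal N\bigl(0,\mathcal I(\theta,u)^{-1}\bigr),
\qquad
\widehat{\mathcal I}\stackrel{\PP}{\to}\mathcal I(\theta,u).
\]
\end{thm}

\begin{rmk}\label{rmk1}
\begin{enumerate}
\item[(i)] The exponent $\rho$ may be arbitrarily small. A condition of this form is used for small diffusions by Gloter and S\o rensen \cite{GS}. There is no upper restriction on $\alpha$.
\item[(ii)] The proof also shows that $\widetilde\theta-\theta=O_\PP(\epsilon)$. This estimator does not use $\mu_0$.
\item[(iii)] If some components of $\theta$ are known, Theorems \ref{th1} and \ref{th2}-(1) hold with the same proofs. In [A2] and \eqref{info}, one keeps only the components of $F$ that belong to unknown parameters. For $\theta_0$ alone, [A2] becomes $u^*\ne0$.
\end{enumerate}
\end{rmk}

\subsection{Lower bounds}

We exclude the borderline values of the damping parameter, and we bound $N$ from above.
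\begin{description}
\item[{[A3]}] $\alpha-2H_j\notin\{0,1,2,\dots\}$ for every rough track with $H_j>1/2$.
\item[{[B2]}] $N\epsilon^2\to0$.
\item[{[B3]}] $\epsilon^2\log N\to0$.
\end{description}
Condition [A3] places no restriction on Brownian tracks or tracks of finite energy.

\begin{thm}\label{th2}
Assume [A1] and [A3]. Let $\mathcal O$ be any neighborhood of $(\theta^*,u^*)$ in $\mathcal M$, let $r>0$, and let $T_\epsilon$ be arbitrary real-valued estimators.
\begin{enumerate}
\item[(1)] If $\mathcal J\ne\emptyset$ and [A2] and [B2] hold, then for every $v\in\RR^4\setminus\{0\}$,
\[
\liminf_{\epsilon\to0}\sup_{(\theta,u)\in\mathcal O}\PP_{\theta,u}\bigl(|T_\epsilon-v^\TT\theta|>r\epsilon\bigr)
\ge\PP\Bigl(\bigl|\mathcal N\bigl(0,v^\TT\mathcal I(\theta^*,u^*)^{-1}v\bigr)\bigr|>r\Bigr).
\]
\item[(2)] If $\mathcal J=\emptyset$ and [B3] holds, then
\[
\lim_{\epsilon\to0}\sup_{(\theta,u)\in\mathcal O}\PP_{\theta,u}\bigl(|T_\epsilon-\theta_0|>r\epsilon\bigr)=1 .
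\]
\end{enumerate}
Both statements remain true if the initial value is known. Statement (2) remains true if $\theta_1,\eta_1,\theta_2$ are known as well.
\end{thm}

Since $\mathcal I$ is continuous, Theorem \ref{th1} shows that under [B1]$_\rho$ the estimator $v^\TT\widehat\theta$ attains the bound in (1) as $\mathcal O$ shrinks.

Say that \emph{the rate $\epsilon$ is attainable} if there are estimators $T_\epsilon$ and a neighborhood of $(\theta^*,u^*)$ on which $\epsilon^{-1}(T_\epsilon-\theta_0)=O_\PP(1)$ uniformly. The two theorems give the following criterion.

\begin{cor}\label{cor}
Assume [A1] and [A2], and let $N=\lceil\epsilon^{-\rho}\rceil$ with any $\rho>0$.
\begin{enumerate}
\item[(1)] With one $1/2$-rough sensor, the rate $\epsilon$ is attainable if and only if $\alpha>1$.
\item[(2)] With one $H$-rough sensor, $1/2<H<1$, it is attainable if $\alpha>2H$ and is not attainable if $\alpha<2H$.
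\item[(3)] If all sensors have finite energy, it is not attainable for any $\alpha>0$.
\end{enumerate}
\end{cor}

\begin{rmk}
\begin{enumerate}
\item[(i)] The threshold has two sources. A derivative $\pd^\beta W^Q$ can be restricted to a track only if $|\beta|<\alpha-1$. When $\alpha-2H<|\beta|<\alpha-1$, the restriction exists, but the track is too smooth for it to be recovered from the readings.
\item[(ii)] Condition [B2] makes the information in the covariance of $Z$ negligible. For larger $N$, Theorem \ref{th1} still applies, but we do not claim efficiency. We also leave open the cases excluded by [A3] and the exact rate when $\mathcal J=\emptyset$.
\end{enumerate}
\end{rmk}

\section{Examples}\label{sec3}

The following examples are computed analytically; we report no simulations.

\paragraph{Tracks.}
Let $B$ be a planar fractional Brownian motion of index $H\in[1/2,1)$, independent of $W^Q$. Let $\Phi:[0,1]\times\RR^2\to D$ be of class $C^2$ with invertible spatial derivative. By Lemma \ref{lem3}, $\gamma_t=\Phi(t,B_t)$ is almost surely $H$-rough. Such a track can be confined to an arbitrarily small disc.

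\paragraph{Identifiability.}
Let $u=\ee^{-\lambda_lt}e_l+\ee^{-\lambda_{l'}t}e_{l'}$ with $\lambda_l\ne\lambda_{l'}$, and suppose $(Fu)h=0$ with $h=(h_0,\dots,h_3)^\TT$. Then
\[
0=(Fe_l)h=\Bigl(h_0-h_3\frac{\lambda_l+\theta_0}{\theta_2}\Bigr)e_l+(h_1-h_3\kappa)\pd_ye_l+(h_2-h_3\eta)\pd_ze_l,
\]
and likewise for $l'$. All coefficients must vanish, which forces $h=0$. Thus [A2] holds.

\paragraph{One Brownian sensor.}
The range $0<\alpha<3$ of \cite{TKUb} splits into three parts. For $\alpha\le1$ there is no information at rate $\epsilon$. For $1<\alpha\le2$,
\[
\mathcal I(\theta,u)=\int_0^1\frac{Fu(t,\gamma_t)^\TT Fu(t,\gamma_t)}{\sum_l\mu_l^{-\alpha}e_l(\gamma_t)^2}\,\dd t .
\]
For $2<\alpha<3$ the gradient of the equation enters as well, and $C$ is a $3\times3$ matrix.

To see the size of $\mathcal I$, take $u=3\ee^{-\lambda_{1,1}t}e_{1,1}$ and $\mu_0=-19.5$, as in the simulations of \cite{TKUb}. Unlike there, let $\alpha=2$ and let $\theta_0$ be the only unknown coefficient. The inverse asymptotic variance of the estimator of $\theta_0$ in \cite{TKUb} is $G=9\mu_{1,1}^2\int_0^1\ee^{-2\lambda_{1,1}t}\dd t$. On $[1/4,3/4]^2$ we have $e_l^2\le4e_{1,1}^2$. Moreover $\mu_{1,1}<0.24$, and $\mu_l\ge11.8\,l_1l_2$ for $l\ne(1,1)$. If the track stays in this square, then
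\[
\frac{\mathcal I}{G}\ge\Bigl(1+4(0.24)^2\,\frac{\pi^4/36-1}{11.8^2}\Bigr)^{-1}>0.997 .
\]
In this example, one sensor with unknown boundary data has almost the same asymptotic variance as the dense grid with known boundary data.

\section{Proofs}\label{sec4}

We collect some notation and standard facts.
\begin{enumerate}
\item We write $a\lesssim a'$ if $a\le Ca'$ with $C$ independent of $N$, $\epsilon$ and $\theta\in\Theta$. Put $q_0=\lceil\alpha\rceil+2$. Fix $\chi\in C_c^\infty(D)$ that equals $1$ near the ranges of all tracks.

\item The $L^2$-Sobolev space of order $a$ on $\RR^2$ is denoted by $\Sob^a$. Let $\WW$ be the space of functions on $(0,1)\times\RR^2$ with
\[
\|f\|_\WW^2=\int_0^1\bigl(\|\pd_tf(t)\|_{\Sob^\alpha}^2+\|f(t)\|_{\Sob^{\alpha+2}}^2\bigr)\dd t<\infty,
\]
and let $\WW_0=\{f\in\WW:f(0)=0\}$. Integrating over $\RR$ instead defines $\WW(\RR)$. Reflection and cutoff in time extend $\WW$ boundedly into $\WW(\RR)$.

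\item By the spatial Fourier transform, $L_\theta:\WW_0\to L^2(0,1;\Sob^\alpha)$ is an isomorphism. Its inverse $\mathcal G_\theta$ is bounded uniformly on $\Theta$. It is Lipschitz in $\theta$, since $\mathcal G_{\theta'}-\mathcal G_\theta=\mathcal G_{\theta'}(L_\theta-L_{\theta'})\mathcal G_\theta$. For $\psi\in C_c^\infty([0,1]\times\RR^2)$, the function $\mathcal G_\theta\psi$ is smooth, and each of its derivatives is bounded uniformly in $\theta$.

\item The Cameron--Martin space $\HH=\HH_\theta$ of $Z$ consists of the functions $f=\sum_lf_l(t)e_l$ with $f_l(0)=0$ and
\[
\|f\|_\HH^2=\sum_l\mu_l^\alpha\|f_l'+\lambda_lf_l\|_{L^2(0,1)}^2<\infty .
\]
Point evaluations are bounded on $\HH$ because $\sum_l\mu_l^{-\alpha}\lambda_l^{-1}<\infty$. Note that
\begin{equation}\label{energy}
\|f_l'+\lambda_lf_l\|_{L^2}^2=\|f_l'\|_{L^2}^2+\lambda_l^2\|f_l\|_{L^2}^2+\lambda_lf_l(1)^2 .
\end{equation}
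After multiplication by $\ee^{(\kappa y+\eta z)/2}$ and odd periodic extension, $\|\cdot\|_\HH$ is therefore equivalent to the periodic analogue of $\|\cdot\|_\WW$. Consequently, multiplication by a smooth $\varphi$ supported in a fixed compact subset of $D$ maps $\HH\to\WW_0$, $\WW_0\to\HH$ and $\HH\to\HH$, with norm $\lesssim\|\varphi\|_{C^{q_0}}$.

\item A bounded linear functional on $\HH$ has the form $\ell(f)=\sum_l\mu_l^{\alpha/2}\int_0^1\varphi_l(f_l'+\lambda_lf_l)\dd t$. We set $\ell(Z)=\sum_l\int_0^1\varphi_l\,\dd w_l$. This variable is centered Gaussian with variance $\|\ell\|^2$. For a point evaluation, it is the value of $Z$ at that point.

\item By \eqref{spec} and the theorem on sums of kernels \cite{Ar}, the reproducing kernel norm of $K$ is, up to a constant factor,
\[
\|f\|_K^2=\min\bigl\{\|f_1\|_{\Sob^s(\RR^3)}^2+\epsilon^{-2}\|f_2\|_{\WW(\RR)}^2:f=f_1+f_2\bigr\}.
\]
\end{enumerate}

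\subsection{Proof of Theorem \ref{th1}}

Let $\gamma$ be $H$-rough with $H\in[1/2,1)$, and let $k$ be an integer with $0\le k<\alpha-2H$. Every entry of $S_b$ and $R_b$ is a sum of at most two functionals of the form
\begin{equation}\label{Lambda}
\Lambda(f)=\int_I\mathcal Df(t,\gamma_{\bar t})\,\dd t,\qquad
\mathcal D\in\{\pd^\beta:|\beta|\le k+2\}\cup\{\pd_t\pd^\beta:|\beta|\le k\},
\end{equation}
where $I\subset[0,1]$ is an interval. Since $\alpha>k+1$, the Sobolev embedding and the Schwarz inequality give
\begin{equation}\label{Lbound}
|\Lambda(f)|\lesssim|I|^{1/2}\|f\|_\WW .
\end{equation}
The main point is that $\Lambda$ is much smaller on functions that the sensor does not see.

\begin{prop}\label{prop1}
There is $c\in(0,1)$, depending only on $\alpha$ and $H$, such that the following bounds hold uniformly in $I$ for all $f$ with $f(t_i,\gamma_{t_i})=0$, $i=1,\dots,N$.
\begin{enumerate}
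\item[(1)] $|\Lambda(f)|\lesssim N^{-c}\|f\|_\WW$.
\item[(2)] Under [B1]$_\rho$, for $s\ge s_0(\alpha,H,\rho)$ and small $\epsilon$, we have $|\Lambda(f)|\lesssim\epsilon N^{-c/2}\|f\|_K$.
\end{enumerate}
\end{prop}

The proposition is proved in the next subsubsection. We first deduce the theorem, taking the smallest $c$ and the largest $s_0$ over the tracks that occur in $\mathcal J$.

\medskip\noindent\textit{Step 1: positivity of $\mathcal I$.}
Suppose $h^\TT\mathcal I(\theta^*,u^*)h=0$. Then $g=(Fu^*)h$ vanishes on the graph of a rough track $\gamma$. Since $g$ is smooth,
\[
|\nabla g(t,\gamma_t)\cdot(\gamma_{t'}-\gamma_t)|\lesssim|t'-t|+|\gamma_{t'}-\gamma_t|^2 .
\]
Because $H<1\wedge2H$, this is compatible with \eqref{rough} only if $\nabla g(t,\gamma_t)=0$. By induction, all spatial derivatives of $g$ vanish on the graph. Solutions of $L_{\theta^*}g=0$ are real analytic in $x$ for $0<t<1$, so $g=0$. Now [A2] gives $h=0$.

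From here on, $(\theta,u)$ ranges over a neighborhood on which $\theta$ stays away from $\pd\Theta$, the norm $\|u\|_{C^s}$ is bounded and $\mathcal I$ is uniformly positive definite. All estimates below are uniform on it.

\medskip\noindent\textit{Step 2: the interpolation error.}
Let $\Pi f$ be the kernel interpolant of the values of $f$ at the design points, and put $\mathcal E(f)=\Lambda(f)-\Lambda(\Pi f)$. The function $f-\Pi f$ vanishes at the design points. Since $\Pi$ is an orthogonal projection for $\|\cdot\|_K$, Proposition \ref{prop1}-(2) yields
\[
|\mathcal E(f)|\lesssim\epsilon N^{-c/2}\|f\|_K .
\]
The value $\mathcal E(f)$ depends only on $\chi f$ for $t\in[0,1]$. Extending $\chi u$ to an element of $\Sob^s(\RR^3)$, we get $|\mathcal E(u)|\lesssim\epsilon N^{-c/2}$. For $f\in\HH$, extending $\chi f$ to an element of $\WW(\RR)$, we get $|\mathcal E(f)|\lesssim N^{-c/2}\|f\|_\HH$. Hence $\EE[\mathcal E(Z)^2]\lesssim N^{-c}$. As $\Lambda\circ\Pi$ is a linear combination of point evaluations,
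\[
\Lambda(\widehat X)=\Lambda(u)+\epsilon\Lambda(Z)-\mathcal E(u)-\epsilon\mathcal E(Z).
\]
Furthermore, $S_b(f)-R_b(f)\theta=\int_{I_b}\JJ_{\bar t}L_\theta f(t)\,\dd t$. This functional vanishes at $u$, and its value at $Z$ is
\[
\xi_b=\sum_l\mu_l^{-\alpha/2}\int_{I_b}\JJ_{\bar t}e_l\,\dd w_l(t).
\]
The vectors $\xi_b$ are independent with laws $\mathcal N(0,\Sigma_b(\theta))$. Together with \eqref{Lbound}, this gives
\begin{equation}\label{reg}
\begin{aligned}
\widehat S_b-\widehat R_b\theta&=\epsilon(\xi_b+\zeta_b),&\EE|\zeta_b|^2&\lesssim N^{-c},\\
\widehat R_b&=R_b(u)+\epsilon\zeta_b',&\EE|\zeta'_b|^2&\lesssim n^{-1}.
\end{aligned}
\end{equation}
Here we used $nN^{-c/2}\to0$, which follows from [B1]$_\rho$.

\medskip\noindent\textit{Step 3: least squares.}
Write $R_b=R_b(u)$, so that $|R_b|\lesssim1/n$. For deterministic weights $\Omega_b$ with $|\Omega_b|\lesssim n$, it follows from \eqref{reg} and the Schwarz inequality that
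\begin{align}
\sum_b\widehat R_b^\TT\Omega_b\widehat R_b&=\sum_bR_b^\TT\Omega_bR_b+O_\PP(n\epsilon),\label{ls1}\\
\epsilon^{-1}\sum_b\widehat R_b^\TT\Omega_b(\widehat S_b-\widehat R_b\theta)&=\sum_bR_b^\TT\Omega_b\xi_b+O_\PP(nN^{-c/2}+n\epsilon).\label{ls2}
\end{align}
Both remainders tend to zero.

First take $\Omega_b=n\,\mathrm{Id}$. The right side of \eqref{ls1} converges to $\int_0^1(\JJ_tFu)^\TT\JJ_tFu\,\dd t$, which is positive definite. The right side of \eqref{ls2} is $O_\PP(1)$. Thus the unconstrained minimizer is within $O_\PP(\epsilon)$ of $\theta$, and it equals $\widetilde\theta$ with probability tending to one.

Next take $\Omega_b=\Sigma_b(\theta)^{-1}$. By uniform continuity, $\sum_bR_b^\TT\Omega_bR_b\to\mathcal I(\theta,u)$. The vector $\sum_bR_b^\TT\Omega_b\xi_b$ is centered Gaussian with covariance $\sum_bR_b^\TT\Omega_bR_b$. Finally, $\max_b|\Sigma_b(\widetilde\theta)^{-1}-\Omega_b|=O_\PP(n\epsilon)$. Replacing $\Omega_b$ by $\Sigma_b(\widetilde\theta)^{-1}$ therefore changes the left sides of \eqref{ls1} and \eqref{ls2} by $O_\PP(\sqrt n\,\epsilon)$. The normal equations for $\widehat\theta$ now give the theorem.\qed

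\subsubsection{Proof of Proposition \ref{prop1}}

Lemmas \ref{lem1} and \ref{lem2}, which are used here, are proved in the next subsubsection.

\medskip\noindent
(1) Let $\|f\|_\WW=1$. Since $\alpha-k>2H\ge1$, we can choose $\nu\in(0,1)$ and $\sigma\in(H,1)$ with $\nu<\alpha-k-1$ and $2\sigma<\alpha-k$. We then choose $H_-<H<H_+$ with
\begin{equation}\label{exps}
H_+<\sigma\wedge(1+\nu)H_-,\qquad(2+\nu)H_->1 .
\end{equation}
The Sobolev embeddings
\[
\Sob^\alpha\subset C^{k,\nu},\qquad\Sob^{\alpha+2}\subset C^{k+2,\nu},\qquad\Sob^{\alpha+2-2\sigma}\subset C^{k+1}
\]
hold. The increment $f(\cdot+h)-f$ has norm at most $h$ in $L^2(0,1-h;\Sob^\alpha)$ and at most $2$ in $L^2(0,1-h;\Sob^{\alpha+2})$. By interpolation,
\begin{equation}\label{timeinc}
\int_0^{1-h}\|f(t+h)-f(t)\|_{C^{k+1}}^2\,\dd t\lesssim h^{2\sigma}.
\end{equation}
In the rest of (1), $c$ denotes positive exponents that depend only on $\alpha$ and $H$.

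\smallskip\noindent\textit{Spatial derivatives.}
For $q\le k+2$, put
\[
a_q=\max_{|\beta|=q}\Bigl(\int_0^1\pd^\beta f(t,\gamma_t)^2\dd t\Bigr)^{1/2}\lesssim1 .
\]
The map $t\mapsto f(t)\in\Sob^\alpha$ is bounded and $1/2$-H\"older. So $t\mapsto f(t,\gamma_t)$ is H\"older continuous. It vanishes at every $t_i$, and therefore $a_0\lesssim N^{-c}$.

Let $g=\pd^\beta f$ with $|\beta|=q\le k+1$. Taylor's formula in $x$ gives, for almost all $t,t'$,
\begin{align*}
|\nabla g(t,\gamma_t)\cdot(\gamma_{t'}-\gamma_t)|
&\lesssim|g(t',\gamma_{t'})|+|g(t,\gamma_t)|+\|g(t')-g(t)\|_\infty\\
&\qquad+\|f(t)\|_{\Sob^{\alpha+2}}|t'-t|^{(1+\nu)H_-}.
\end{align*}
We square this, integrate over $\{(t,t')\in[0,1]^2:|t'-t|\le h\}$ and divide by $h$. By Lemma \ref{lem1} and \eqref{timeinc},
\[
h^{H_+}a_{q+1}\lesssim a_q+h^\sigma+h^{(1+\nu)H_-},\qquad0<h\le1 .
\]
If $a_q\lesssim N^{-c}$, take $h$ to be a small negative power of $N$. By \eqref{exps}, the same bound follows for $a_{q+1}$, with a smaller $c$. Thus
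\begin{equation}\label{aq}
a_q\lesssim N^{-c},\qquad q=0,\dots,k+2 .
\end{equation}

\smallskip\noindent\textit{Time derivatives.}
Let $g=\pd^\beta f$ with $|\beta|\le k$. Put $\omega(t)=(\pd_tg)(t,\gamma_t)$, so that $\|\omega\|_{L^2}\lesssim1$, and let $\omega_h(t)=h^{-1}\int_t^{t+h}\omega$. With $d_t=\gamma_{t+h}-\gamma_t$, we have for almost all $t\le1-h$
\begin{align*}
g(t+h,\gamma_{t+h})-g(t,\gamma_t)
&=\int_t^{t+h}(\pd_tg)(t',\gamma_{t+h})\,\dd t'+\nabla g(t,\gamma_t)\cdot d_t\\
&\qquad+\tfrac12d_t^\TT\nabla^2g(t,\gamma_t)d_t+O\bigl(\|f(t)\|_{\Sob^{\alpha+2}}h^{(2+\nu)H_-}\bigr).
\end{align*}
The integral differs from $h\omega_h(t)$ by $O(h^{\nu H_-}\int_t^{t+h}\|\pd_tf\|_{\Sob^\alpha})$. Hence \eqref{aq} gives
\[
\|\omega_h\|_{L^2(0,1-h)}\lesssim h^{-1}N^{-c}+h^{\nu H_-}+h^{(2+\nu)H_--1}.
\]
By Fubini's theorem, $\int_{I\cap[0,1-h]}\omega_h$ is the integral of $\omega$ against a weight with values in $[0,1]$. This weight equals the indicator of $I$ outside a set of measure $O(h)$. Thus $|\int_I\omega|\lesssim\|\omega_h\|_{L^2}+h^{1/2}$. By \eqref{exps}, choosing $h$ as a small negative power of $N$ gives $|\int_I\omega|\lesssim N^{-c}$.

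We have proved (1) with $\gamma_t$ in place of $\gamma_{\bar t}$ in \eqref{Lambda}. Since $\mathcal Df$ is bounded in $L^2(0,1;C^{0,\nu})$, this replacement costs $O(N^{-\nu H_-})$.

\medskip\noindent
(2) Let $c$ be the exponent of (1). Put
\[
a=\frac{c}{4q_0+2},\qquad h=N^{-a},\qquad s_0=q_0+3+\frac{3}{a\rho},\qquad p=s-3 .
\]
By homogeneity, we may assume that $f=f_1+f_2$ with $\|f_1\|_{\Sob^s(\RR^3)}\le1/\epsilon$ and $\|f_2\|_{\WW(\RR)}\le1$. We must show that $|\Lambda(f)|\lesssim N^{-c/2}$. Since $f_2$ is bounded, $|f_1(t_i,\gamma_{t_i})|\lesssim1$ for all $i$.

Fix a window $[\tau,\tau+h]\subset[0,1]$. Let $U\subset\RR^3$ be the $h$-neighborhood of the graph of $\gamma$ over this window. Its diameter is $O(h^{1/3})$. Let $P$ be the Taylor polynomial of degree $p$ of $f_1$ at $(\tau,\gamma_\tau)$. We have $\Sob^s(\RR^3)\subset C^{s-2}$ and $1/\epsilon\le h^{-1/(a\rho)}$. So on $U$ all derivatives of $f_1-P$ of order at most $q_0$ are
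\[
O\bigl(\epsilon^{-1}h^{(s-2-q_0)/3}\bigr)=O(1).
\]
In particular, $|P|\lesssim1$ at the design points of the window.

Rescale by
\[
\widetilde P(r,x)=P(\tau+hr,\gamma_\tau+h^Hx),\qquad\widetilde\gamma_r=h^{-H}(\gamma_{\tau+hr}-\gamma_\tau).
\]
Let $\|\widetilde P\|$ be the largest modulus of a coefficient of $\widetilde P$. By \eqref{rough}, $\widetilde\gamma$ is $1/3$-H\"older on $[0,1]$ with constant $O(h^{-1/(2p)})$. The rescaled sampling times have spacing $1/(Nh)$. Lemma \ref{lem2} therefore gives
\[
h^{1/2}\|\widetilde P\|\lesssim\sup_{0\le r\le1}|\widetilde P(r,\widetilde\gamma_r)|\lesssim1+h^{-1/2}(Nh)^{-1/3}\|\widetilde P\| .
\]
Since $a<1/4$, the last term can be absorbed for large $N$, and $\|\widetilde P\|\lesssim h^{-1/2}$. The rescaled coordinates of points of $U$ are $O(h^{-1/(2p)})$. Undoing the scaling, we see that on $U$ all derivatives of $P$ of order at most $q_0$ are $O(h^{-q_0-1})$. The same then holds for $f_1$. These bounds are uniform in $\tau$.

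Choose a smooth cutoff $\chi_h$ on $\RR^3$ that is supported in the $h$-neighborhood of the whole graph and equals $1$ on its $h/3$-neighborhood, with derivatives of order $q$ of size $O(h^{-q})$. Then
\[
\|\chi_hf_1+f_2\|_\WW\lesssim h^{-2q_0-1}=N^{c/2}.
\]
Every point $(t,\gamma_{\bar t})$ is within distance $1/N$ of the graph. Hence $\chi_hf_1+f_2$ coincides with $f$ near all these points. Applying (1) to this function completes the proof.\qed

\subsubsection{Auxiliary results for rough tracks}

In this subsubsection, $H\in[1/2,1)$.

\begin{lem}\label{lem1}
Let $\gamma$ be $H$-rough and $H_+>H$. Uniformly in $t\in[0,1]$, $h\in(0,1]$ and unit vectors $v$,
\[
h^{2H_+}\lesssim\frac1h\int_{[t-h,t+h]\cap[0,1]}|v\cdot(\gamma_{t'}-\gamma_t)|^2\,\dd t' .
\]
\end{lem}

\begin{proof}
By the lower bound in \eqref{rough}, $|v\cdot(\gamma_{t'}-\gamma_t)|\ge h^{H+\iota}/(2C_\iota)$ at some point $t'$ of the interval. By the upper bound, half of this inequality persists on a subinterval whose length is a constant times $h^{(H+\iota)/(H-\iota)}$. Take $\iota$ small.
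\end{proof}

\begin{lem}\label{lem2}
Let $\gamma$ be $H$-rough and $p\in\mathbb N$. For $[\tau,\tau+h]\subset[0,1]$, put $\widetilde\gamma_r=h^{-H}(\gamma_{\tau+hr}-\gamma_\tau)$. Uniformly in $\tau$, $h$ and polynomials $P$ on $\RR^3$ of degree at most $p$,
\[
h^{1/2}\|P\|\lesssim\sup_{0\le r\le1}|P(r,\widetilde\gamma_r)| .
\]
\end{lem}

\begin{proof}
Fix $H_-<H<H_+$ with $H_+<\sigma:=1\wedge2H_-$. For every small $\iota>0$, \eqref{rough} provides a number $M\ge1$ with $M\lesssim h^{-\iota}$ such that
\[
|\widetilde\gamma_r-\widetilde\gamma_{r'}|\le M|r-r'|^{H_-},\qquad\osc_I(v\cdot\widetilde\gamma)\ge M^{-1}|I|^{H_+}
\]
on $[0,1]$. Let $\|P\|=1$ and $d_q=\max_{|\beta|=q}\sup_r|\pd^\beta P(r,\widetilde\gamma_r)|$. We may assume $d_0\le1$. All derivatives of $P$ are $O(M^p)$ on $[0,1]\times\{|x|\le M\}$.

Apply Taylor's formula to $\pd^\beta P$ on an interval of length $\delta\le1$ containing $r$, with $v$ the direction of $\nabla\pd^\beta P(r,\widetilde\gamma_r)$. This gives
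\[
M^{-1}\delta^{H_+}d_{q+1}\lesssim d_q+M^{p+2}\delta^\sigma .
\]
With $\delta=d_q^{1/\sigma}$ and $c_0=1-H_+/\sigma$, we obtain $d_{q+1}\lesssim M^{p+3}d_q^{c_0}$. This bound is trivial if $d_q>1$, and it follows by letting $\delta\to0$ if $d_q=0$. By iteration, $d_q\lesssim M^{p(p+3)}d_0^{c_0^p}$ for all $q\le p$. Expanding $P(r,\cdot)$ around $\widetilde\gamma_r$, we find
\[
1\lesssim\sup_{0\le r\le1,\,|x|\le1}|P(r,x)|\lesssim M^{p(p+4)}d_0^{c_0^p}.
\]
It remains to choose $\iota\le c_0^p/(2p(p+4))$.
\end{proof}

The next fact is of a known type; see \cite{HP}. We include the short proof.

\begin{lem}\label{lem3}
Let $B$ and $\Phi$ be as in Section \ref{sec3}. Almost surely, $B$ and $t\mapsto\Phi(t,B_t)$ are $H$-rough.
\end{lem}

\begin{proof}
The upper bound in \eqref{rough} is the usual H\"older continuity. For the lower bound, fix $\iota>0$ and an integer $q>2+1/\iota$. For a dyadic interval $[\tau,\tau+h]$, let $\Xi$ be the $q\times2$ matrix with rows $h^{-H}(B_{\tau+ih/q}-B_\tau)$, $i=1,\dots,q$. Its law is a nondegenerate Gaussian that does not depend on the interval.

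For each unit vector $v$, we have $\PP(|\Xi v|\le2\delta)\lesssim\delta^q$. Also $\PP(\|\Xi\|>1/\delta)\lesssim\delta^q$. A $\delta^2$-net of the unit circle then gives $\PP(\min_v|\Xi v|\le\delta)\lesssim\delta^{q-2}$. For $\delta=h^\iota$, these probabilities are summable over all dyadic intervals. The Borel--Cantelli lemma proves the lower bound for all short dyadic intervals, and hence for all intervals.

On an interval $[t,t+h]$, the increments of $\Phi(\cdot,B_\cdot)$ are those of $B$ multiplied by $\pd_x\Phi(t,B_t)$, up to an error $O(h+h^{2H-2\iota})$. This error is $o(h^{H+\iota})$ for small $\iota$, and the matrices have bounded inverses along the path.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

In this subsection, $\HH$, $L$ and $\mathcal G$ without a subscript refer to $\theta^*$. Let $\Gamma$ be the union of the graphs of all $m$ tracks. Define
\begin{gather*}
\Psi=C_c^\infty\bigl((0,1)\times(\RR^2\setminus\overline D)\bigr),\\
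\HH^\Gamma=\{f\in\HH:f=0\text{ on }\Gamma\},\qquad
\mathbb V=\{\chi\mathcal G\psi:\psi\in\Psi\}\subset\HH .
\end{gather*}
Elements of $\HH^\Gamma$ are invisible to the sensors. Elements of $\mathbb V$ describe, near the tracks, the effect of a change in the boundary data. We need two propositions, which are proved afterwards.

\begin{prop}\label{prop2}
Assume [A1] and [A3]. Let $\ell$ be a bounded linear functional on $\HH$ that vanishes on $\HH^\Gamma+\mathbb V$. If $\mathcal J=\emptyset$, then $\ell=0$. Otherwise there is $w\in L^2(0,1;\RR^{\mathcal J})$ such that
\[
\ell(f)=\int_0^1w(t)^\TT\JJ_tLf(t)\,\dd t,\qquad\|\ell\|^2=\int_0^1w(t)^\TT C(t;\theta^*)w(t)\,\dd t .
\]
\end{prop}

\begin{prop}\label{prop3}
Let $\mathbf Q_\theta$ be the law of the values of $Z$ at the design points. For $\theta,\theta'\in\Theta$,
\[
\|\mathbf Q_\theta-\mathbf Q_{\theta'}\|_{\mathrm{TV}}\lesssim\sqrt N\,|\theta-\theta'| .
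\]
If $\theta$ and $\theta'$ differ only in the reaction parameter, then $\sqrt N$ can be replaced by $\sqrt{1+\log N}$.
\end{prop}

In case (1), write $\mathcal I=\mathcal I(\theta^*,u^*)$, which is invertible by Step 1 of the proof of Theorem \ref{th1}. Set
\[
h=\frac{\mathcal I^{-1}v}{v^\TT\mathcal I^{-1}v},\qquad i_0=h^\TT\mathcal Ih=\frac1{v^\TT\mathcal I^{-1}v}.
\]
In case (2), set $h=v=(1,0,0,0)^\TT$ and $i_0=0$. In both cases $v^\TT h=1$. Extend $(Fu^*)h$ from $[0,1]\times\overline D$ to a function $\psi_0\in C_c^\infty([0,1]\times\RR^2)$.

\medskip\noindent\textit{Step 1: nearly least favorable boundary data.}
Near $\Gamma$, we have $L(\chi\mathcal G\psi_0)=(Fu^*)h$. By Proposition \ref{prop2} and the Schwarz inequality,
\[
|\ell(\chi\mathcal G\psi_0)|\le\sqrt{i_0}\,\|\ell\|
\]
for every $\ell$ that vanishes on $\HH^\Gamma+\mathbb V$. The distance from $\chi\mathcal G\psi_0$ to $\HH^\Gamma+\mathbb V$ is therefore at most $\sqrt{i_0}$. Given $\delta>0$, we can thus find $\psi\in\Psi$ and $f\in\HH$ with
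\begin{equation}\label{lf}
f=\mathcal G(\psi_0+\psi)\text{ on }\Gamma,\qquad\|f\|_\HH^2\le i_0+\delta .
\end{equation}
Neither function depends on $N$ or $\epsilon$.

\medskip\noindent\textit{Step 2: a one-dimensional submodel.}
For small $a\in\RR$, put
\[
\theta(a)=\theta^*+ah,\qquad u_a=u^*+a\,\mathcal G_{\theta(a)}(\psi_0+\psi)\quad\text{on }[0,1]\times\overline D .
\]
Since $\psi=0$ on $\overline D$, we have $L_{\theta(a)}u_a=-a(Fu^*)h+a\psi_0=0$ there. Hence $(\theta(a),u_a)\in\mathcal M$, and this pair tends to $(\theta^*,u^*)$ as $a\to0$. Moreover $u_a(0)=u^*(0)$. In case (2), the components $\theta_1,\eta_1,\theta_2$ do not move.

Fix $M>0$ and take $a=\epsilon\sigma$ with $|\sigma|\le M$. For small $\epsilon$, all these pairs lie in $\mathcal O$. Subtract $u^*$ from the readings and divide by $\epsilon$. The result consists of the values at the design points of
\[
\sigma\chi\mathcal G_{\theta(\epsilon\sigma)}(\psi_0+\psi)+Z,
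\]
where $Z$ has parameter $\theta(\epsilon\sigma)$. We make two replacements.
\begin{itemize}
\item We give $Z$ the parameter $\theta^*$. By Proposition \ref{prop3}, together with [B2] in case (1) and [B3] in case (2), this changes the law by $o(1)$ in total variation.
\item We replace $\mathcal G_{\theta(\epsilon\sigma)}$ by $\mathcal G$. The mean changes by an element of $\HH$ of norm $O(\epsilon)$, so the law changes by $O(\epsilon)$.
\end{itemize}
Both errors are uniform in $|\sigma|\le M$. By \eqref{lf}, the data are now a function of $\sigma f+Z$.

\medskip\noindent\textit{Step 3: the Gaussian shift.}
By the Cameron--Martin formula, observing $\sigma f+Z$ is at most as informative about $\sigma$ as observing one variable with law $\mathcal N(\sigma,(i_0+\delta)^{-1})$. In that model, consider the minimax probability of an error larger than $r$ over $|\sigma|\le M$. As $M\to\infty$, it tends to
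\[
\PP\bigl(|\mathcal N(0,(i_0+\delta)^{-1})|>r\bigr);
\]
see \cite[Chapter 8]{vdV}. Apply this to the estimator $\epsilon^{-1}(T_\epsilon-v^\TT\theta^*)$ of $\sigma$. Letting $\epsilon\to0$, then $M\to\infty$ and finally $\delta\to0$ proves both statements.\qed

\subsubsection{Proofs of Propositions \ref{prop2} and \ref{prop3}}

\begin{proof}[\bf Proof of Proposition \ref{prop2}]
\textit{Step 1: localization on the tracks.}
Define $p(\psi)=\ell(\chi\mathcal G\psi)$ for $\psi\in L^2(0,1;\Sob^\alpha)$. This functional is bounded, so $p=(p_t)$ belongs to $L^2(0,1;\Sob^{-\alpha})$. For $f\in\HH$, we have $f-\chi^2f\in\HH^\Gamma$ and $\mathcal GL(\chi f)=\chi f$. Hence
\begin{equation}\label{ellp}
\ell(f)=p(L(\chi f)).
\end{equation}

Regard $p$ as a distribution on $(0,1)\times\RR^2$. If a test function $\varphi$ is supported away from $\Gamma$, then $p(L\varphi)=\ell(\chi\varphi)=0$. So $p$ solves the adjoint equation off $\Gamma$. This is a backward heat equation with constant lower order terms, whose distributional solutions are smooth and real analytic in $x$. Since $\ell$ vanishes on $\mathbb V$, we also have $p=0$ for $x\notin\overline D$. For each $t$, the set $\RR^2\setminus\{\gamma^1_t,\dots,\gamma^m_t\}$ is connected; this would fail in one space dimension. It follows that $p=0$ off $\Gamma$.

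Test $p$ against products $\phi(t)\varphi(x)$, with $\varphi$ in a countable dense family of test functions on each rational disc. This shows that, for almost every $t$, the distribution $p_t$ is supported in $\{\gamma^1_t,\dots,\gamma^m_t\}$. A distribution supported at one point is a finite combination of derivatives of the Dirac mass. By the Fourier transform, it lies in $\Sob^{-\alpha}$ only if its order is less than $\alpha-1$. Thus \eqref{ellp} becomes
\begin{equation}\label{ellw}
\ell(f)=\sum_{j=1}^m\sum_{|\beta|<\alpha-1}\int_0^1w_{j,\beta}(t)\,\pd^\beta Lf(t,\gamma^j_t)\,\dd t .
\end{equation}
The coefficient $w_{j,\beta}(t)$ is the value of $p_t$ on a translate of a fixed test function. It therefore belongs to $L^2(0,1)$.

\medskip\noindent\textit{Step 2: removal of the indices outside $\mathcal J$.}
Fix $j$ such that some $w_{j,\beta}$ is nonzero, and write $\gamma=\gamma^j$. Choose $\beta_0$ of maximal order $q$ with $w_{j,\beta_0}\ne0$. We claim that $(j,\beta_0)\in\mathcal J$.

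Suppose not. Since $q<\alpha-1$, the track is not $1/2$-rough. By [A1] and [A3], either $\gamma$ has finite energy, or it is $H$-rough with $H>1/2$ and $q>\alpha-2H$.

The Laplacian maps the homogeneous polynomials of degree $q+2$ onto those of degree $q$. Choose such a polynomial $P$ with $\Delta P=x^{\beta_0}/\beta_0!$. Let $\zeta\in C_c^\infty(\RR^2)$ equal $1$ on the unit disc, and put $P_\nu(x)=P(x)\zeta(2^\nu x)$ for $\nu\in\mathbb N$. By scaling,
\begin{equation}\label{scal}
\|P_\nu\|_{\Sob^a}\lesssim2^{-\nu(q+3-a)},\qquad a\ge0 .
\end{equation}
Let $\phi\in C_c^\infty(0,1)$. We take $\nu_0$ so large that the functions below are supported away from $\pd D$ and from the other graphs.

If $\gamma$ has finite energy, then $f(t,x)=\phi(t)P_{\nu_0}(x-\gamma_t)$ belongs to $\HH^\Gamma$. Near the graph of $\gamma$,
\begin{equation}\label{LP}
Lf(t,x)=\bigl(\phi'(t)P-\phi(t)\dot\gamma_t\cdot\nabla P+\phi(t)A_{\theta^*}P\bigr)(x-\gamma_t).
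\end{equation}
All terms other than $-\theta_2^*\phi\Delta P$ vanish to order $q+1$ at $x=\gamma_t$. By \eqref{ellw},
\begin{equation}\label{contra}
0=\ell(f)=-\theta_2^*\int_0^1\phi\,w_{j,\beta_0}\,\dd t .
\end{equation}

If $\gamma$ is rough, we smooth the track on the time scale that matches the distance from it. Choose $H_-\in(1/2,H)$ with $q+2H_->\alpha$. Extend $\gamma$ by constants, and let $\gamma^{(\nu)}$ be its mollification at scale $4^{-\nu}$. Then
\[
\|\gamma^{(\nu)}-\gamma\|_\infty\lesssim4^{-\nu H_-},\qquad\|\dot\gamma^{(\nu)}\|_\infty\lesssim4^{\nu(1-H_-)} .
\]
Define $f_{\nu_0}(t,x)=\phi(t)P_{\nu_0}(x-\gamma^{(\nu_0)}_t)$ and, for $\nu>\nu_0$,
\[
f_\nu(t,x)=f_{\nu-1}(t,x)+\phi(t)\bigl\{P_\nu(x-\gamma_t^{(\nu)})-P_\nu(x-\gamma_t^{(\nu-1)})\bigr\}.
\]
By \eqref{scal},
\[
\|f_\nu-f_{\nu-1}\|_\HH\lesssim4^{-\nu H_-}\|P_\nu\|_{\Sob^{\alpha+3}}+4^{\nu(1-H_-)}\|P_\nu\|_{\Sob^{\alpha+1}}\lesssim2^{-\nu(q+2H_--\alpha)} .
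\]
So $f_\nu$ converges in $\HH$ to some $f$.

Since $4^{-\nu H_-}=o(2^{-\nu})$, all cutoffs in $f_\nu$ equal $1$ near the graph of $\gamma$, provided $\nu_0$ is large. There the sum telescopes to $f_\nu=\phi(t)P(x-\gamma_t^{(\nu)})$. In particular $f\in\HH^\Gamma$. Applying \eqref{LP} with $\gamma^{(\nu)}$ in place of $\gamma$, we find for $|\beta|\le q$
\[
\pd^\beta Lf_\nu(t,\gamma_t)=-\theta_2^*\phi(t)\mathbf 1_{\{\beta=\beta_0\}}+O\bigl(\|\gamma^{(\nu)}-\gamma\|_\infty(1+\|\dot\gamma^{(\nu)}\|_\infty)\bigr).
\]
The error is $O(4^{\nu(1-2H_-)})$ and tends to zero. Since $\ell(f)=\lim_\nu\ell(f_\nu)$, we obtain \eqref{contra} again.

As $\phi$ is arbitrary, \eqref{contra} gives $w_{j,\beta_0}=0$, a contradiction. Hence only indices in $\mathcal J$ occur in \eqref{ellw}. Finally,
\[
\ell(f)=\sum_l\int_0^1(w^\TT\JJ_te_l)(f_l'+\lambda_lf_l)\,\dd t,
\]
so $\|\ell\|^2=\sum_l\mu_l^{-\alpha}\int_0^1(w^\TT\JJ_te_l)^2\dd t$. This is the stated formula.
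\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop3}]
We may assume that $\delta=|\theta-\theta'|$ is small. Let $(\lambda_l,e_l)$ and $(\widetilde\lambda_l,\widetilde e_l)$ be the eigenpairs for $\theta$ and $\theta'$. The ratio $\varrho=\widetilde e_l/e_l$ is a smooth function independent of $l$, and $\|\varrho^{-1}-1\|_{C^{q_0}(\overline D)}\lesssim\delta$. By \eqref{energy},
\begin{equation}\label{mode}
\|f_l'+\widetilde\lambda_lf_l\|_{L^2}\le\Bigl(1+\frac{|\widetilde\lambda_l-\lambda_l|}{\lambda_l}\Bigr)\|f_l'+\lambda_lf_l\|_{L^2}.
\end{equation}
Since $|\widetilde\lambda_l-\lambda_l|\lesssim\delta\lambda_l$, multiplication by $\varrho$ maps $\HH_\theta$ to $\HH_{\theta'}$ with norm at most $1+O(\delta)$. The same is true of
\[
f\mapsto\varrho\bigl(f+\chi(\varrho^{-1}-1)f\bigr),
\]
and this map preserves the values at the design points.

The standard deviation of a linear combination of values of $Z$ is the norm of the corresponding functional on the Cameron--Martin space. Using the map above, and also the one with $\theta$ and $\theta'$ exchanged, we see that the two covariance matrices satisfy
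\[
(1-C\delta)V_\theta\le V_{\theta'}\le(1+C\delta)V_\theta .
\]
They have size $mN$. The Kullback--Leibler divergence of the two centered Gaussian laws is therefore $O(N\delta^2)$, and Pinsker's inequality gives the first claim.

If only $\theta_0$ changes, then $\widetilde e_l=e_l$ and $|\widetilde\lambda_l-\lambda_l|=\delta$. The values of $Z$ are a fixed function of independent Ornstein--Uhlenbeck coordinates sampled at $t_1,\dots,t_N$. For the $l$th coordinate, the divergence is $O(\delta^2/\lambda_l)$ by Girsanov's theorem. It is also $O(N\delta^2/\lambda_l^2)$, by \eqref{mode} and the covariance comparison above. The total divergence is thus at most a constant times
\[
\delta^2\sum_l\min\bigl(|l|^{-2},N|l|^{-4}\bigr)\lesssim\delta^2(1+\log N).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AR} R. Altmeyer and M. Rei\ss. Nonparametric estimation for linear SPDEs from local measurements. \emph{Ann. Appl. Probab.} 31, 2021.
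\bibitem{ATW} R. Altmeyer, A. Tiepner and M. Wahl. Optimal parameter estimation for linear SPDEs from multiple measurements. \emph{Ann. Statist.} 52, 2024.
\bibitem{Ar} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{BT} M. Bibinger and M. Trabs. Volatility estimation for stochastic PDEs using high-frequency observations. \emph{Stochastic Process. Appl.} 130, 2020.
\bibitem{CZ} C. Castro and E. Zuazua. Unique continuation and control for the heat equation from an oscillating lower dimensional manifold. \emph{SIAM J. Control Optim.} 43, 2005.
\bibitem{GR} S. Gaudlitz and M. Rei\ss. Estimation for the reaction term in semi-linear SPDEs under small diffusivity. \emph{Bernoulli} 29, 2023.
\bibitem{GS} A. Gloter and M. S\o rensen. Estimation for stochastic differential equations with a small diffusion coefficient. \emph{Stochastic Process. Appl.} 119, 2009.
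\bibitem{GLMO} A. W. Green, K. Le Balc'h, J. Martin and M.-A. Orsoni. On the dimension of observable sets for the heat equation. arXiv:2407.20954, 2024.
\bibitem{GK} S. Gugushvili and C. A. J. Klaassen. $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: bypassing numerical integration via smoothing. \emph{Bernoulli} 18, 2012.
\bibitem{HP} M. Hairer and N. S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. \emph{Ann. Probab.} 41, 2013.
\bibitem{HT} F. Hildebrandt and M. Trabs. Parameter estimation for SPDEs based on discrete observations in time and space. \emph{Electron. J. Stat.} 15, 2021.
\bibitem{IK} I. A. Ibragimov and R. Z. Khasminskii. Estimation problems for coefficients of stochastic partial differential equations. Part I. \emph{Theory Probab. Appl.} 43, 1999.
\bibitem{Jo} B. F. Jones, Jr. An approximation theorem of Runge type for the heat equation. \emph{Proc. Amer. Math. Soc.} 52, 1975.
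\bibitem{KU} Y. Kaino and M. Uchida. Adaptive estimator for a parabolic linear SPDE with a small noise. \emph{Jpn. J. Stat. Data Sci.} 4, 2021.
\bibitem{Kh} A. Y. Khapalov. \emph{Mobile Point Sensors and Actuators in the Controllability Theory of Partial Differential Equations}. Springer, 2017.
\bibitem{La} P. D. Lax. A stability theorem for solutions of abstract differential equations, and its application to the study of the local behavior of solutions of elliptic equations. \emph{Comm. Pure Appl. Math.} 9, 1956.
\bibitem{Ma} B. Malgrange. Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution. \emph{Ann. Inst. Fourier} 6, 1956.
\bibitem{No} J. Norris. Simplified Malliavin calculus. In \emph{S\'eminaire de Probabilit\'es XX}, Lecture Notes in Math. 1204. Springer, 1986.
\bibitem{PR} G. Pasemann and M. Rei\ss. Information bounds for inference in stochastic evolution equations observed under noise. arXiv:2505.14051, 2025.
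\bibitem{PO} L. I. Piterbarg and A. G. Ostrovskii. \emph{Advection and Diffusion in Random Media: Implications for Sea Surface Temperature Anomalies}. Kluwer, 1997.
\bibitem{TKUa} Y. Tonaki, Y. Kaino and M. Uchida. Parameter estimation for a linear parabolic SPDE model in two space dimensions with a small noise. arXiv:2206.10363, 2022.
\bibitem{TKUb} Y. Tonaki, Y. Kaino and M. Uchida. Small dispersion asymptotics for an SPDE in two space dimensions using triple increments. arXiv:2408.02224, 2024.
\bibitem{TKUc} Y. Tonaki, Y. Kaino and M. Uchida. Small noise asymptotics for linear parabolic SPDEs in two space dimensions with unknown damping factors. arXiv:2609.11162, 2026.
\bibitem{Uc} D. Uci\'nski. \emph{Optimal Measurement Methods for Distributed Parameter System Identification}. CRC Press, 2005.
\bibitem{vdV} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
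\bibitem{We} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\end{thebibliography}

\end{document}
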